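\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\md}[1]{\ (\mathrm{mod}\ #1)}

\title{Short Triangular Decompositions of Integer Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study decompositions of integer matrices of order $n$ into products of triangular
integer matrices, with no fractions and no permutations. The least number of factors
that suffices for all matrices is $4$ for every $n\ge 6$. It is $5$ for $n=4$ and $n=5$,
and it is $6$ or $7$ for $n=3$. The same holds for decompositions of matrices of
determinant one into unitriangular factors. The bound of Dennis and Vaserstein was six
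factors for sufficiently large $n$. As a corollary, every matrix in $\SL_3(\Z)$ is a
product of at most $21$ elementary matrices, in place of $37$. The proofs are
unconditional and constructive, but we give no bound for the size of the entries.
\end{abstract}

\section{Introduction}

Over a field, a matrix of determinant one is a product of four \emph{unitriangular}
matrices, that is, triangular matrices with unit diagonal \cite{St}. This remains true
over rings of stable rank one \cite{VSS}. The ring $\Z$ is not such a ring.

For a matrix over a commutative domain, Malaschonok and Scherbinin \cite{MS} construct
a decomposition $A=LDU$ in which $L$ and $U$ are triangular matrices over the domain.
The factor $D$ contains a permutation and the inverses of minors, so it is a matrix over
the field of fractions. We ask how many triangular factors are needed if all of them must
be matrices over the domain.

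Over $\mathbb{C}[x]$ there is no bound \cite{vdK}. Over $\Z$ there is none for $n=2$.
For $n\ge3$ a bound follows from the theorem of Carter and Keller \cite{CK} on bounded
generation of $\SL_n(\Z)$ by elementary matrices. For $n=3$ they need $48$ elementary
matrices. Nica \cite{Ni} reduced this number to $37$ and asked for a further reduction.
Dennis and Vaserstein \cite{DV} showed that six unitriangular factors suffice when $n$ is
sufficiently large. A survey is given in \cite{KPV}.

We find the exact number of factors for every $n\ne3$, and we find it to within one
for $n=3$.

\begin{theorem}[Number of triangular factors]\label{main}
Let $t_n$ be the least $t$ such that every integer matrix of order $n$ is a product of $t$
triangular integer matrices. Then
$$
t_2=\infty,\qquad 6\le t_3\le 7,\qquad t_4=t_5=5,\qquad t_n=4\quad(n\ge6).
$$
The same is true for the least $t$ such that every matrix in $\SL_n(\Z)$ is a product of
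$t$ unitriangular integer matrices.
\end{theorem}

A unitriangular matrix of order three is a product of three elementary matrices.
This gives the following bound.

\begin{corollary}[Elementary factors]
Every matrix in $\SL_3(\Z)$ is a product of at most $21$ elementary matrices.
\end{corollary}

The main cases are $n=4$ and $n=6$. In Section 2 we describe an elimination by an array of
minors subject to congruences. In Section 3 we fill these arrays, starting from one integer
point on a conic. In Section 4 we show that the point exists after suitable column
operations. Section 5 contains the algorithm and Section 6 the lower bounds.

We do not use the theorem of Carter and Keller, but the idea of adjusting a residue by
a high power of one $2\times2$ matrix is theirs. Primitive roots were applied to short
decompositions by Cooke and Weinberger \cite{CW}. We obtain the roots by the method of Gupta
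and Murty \cite{GM} and Heath-Brown \cite{HB}. Our arrays are the coordinates of Fock and
Goncharov \cite{FG} for triples of flags, and the formulas of Section 3 were found by cluster
mutations \cite{FZ}. They are verified here directly.

\section{Preliminary. Minors and Sweeps}

Let $\cL$ and $\cU$ be the groups of lower and upper unitriangular integer matrices of
order $n$. An integer matrix belongs to $\cL\cU$ if and only if all its leading principal
minors equal $1$. Let $J$ be the antidiagonal matrix with $J_{i,n+1-i}=(-1)^{i-1}$.
Then $\det J=1$, $J^2=(-1)^{n-1}I$, and conjugation by $J$ exchanges $\cL$ and $\cU$.
We allow zero as a divisor or a modulus: a congruence modulo $0$ is an equality.

For rows $y_1,\dots,y_k$ we denote by $[y_1,\dots,y_k]$ their minor in the first $k$
columns. Let $C\in\SL_n(\Z)$ have rows $c_1,\dots,c_n$. We put $e_0=e_n=1$ and
$$
e_k=[c_1,\dots,c_k],\qquad f_k=[c_1,\dots,c_{k-1},c_{k+1}]\qquad(0<k<n).
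$$
Let $m_k$ be the minor of $C$ in the rows $1,\dots,k$ and the columns $1,\dots,k-1,k+1$.

We use two standard consequences of the Sylvester identity \cite[Theorem 1]{MS}.
The first is
\begin{equation}\label{syl}
f_km_k\equiv-e_{k-1}e_{k+1}\md{e_k}.
\end{equation}
The second is the three-term relation
\begin{equation}\label{plu}
\langle x\rangle\langle y,z\rangle=
\langle y\rangle\langle x,z\rangle-\langle z\rangle\langle x,y\rangle,
\end{equation}
where $\langle\,\cdots\rangle=[Y,\cdots,X]$ for any fixed lists of rows $Y$ and $X$.

\subsection{Column operations}

Let $T_k(t)$ be the operation that adds $t$ times column $k+1$ to column $k$. It is a right
multiplication by a matrix of $\cL$, and these matrices generate $\cL$. The operation replaces
$e_k$ by $e_k+tm_k$. It does not change $m_k$, nor $e_i$ and $f_i$ for $i\ne k$.

We call $C$ \emph{separated} if the numbers $6,e_1,\dots,e_{n-1}$ are pairwise coprime.
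In this case all $e_k$ are nonzero, and $f_k$ and $m_k$ are invertible modulo $e_k$ by
\eqref{syl}. In particular, $m_k\ne0$ if $|e_k|>1$.

\begin{lemma}[Separation of minors]\label{sep}
For every $C\in\SL_n(\Z)$ the coset $C\cL$ contains a separated matrix.
\end{lemma}

\begin{proof}
Modulo a prime we can make $e_1,e_2,\dots$ nonzero in turn. Indeed, if $e_{k-1}\ne0$ and
$e_k=0$, then adding a suitable later column to column $k$ makes $e_k\ne0$, because the first
$k$ rows are independent. By the Chinese remainder theorem we may therefore assume that all
$e_k$ are prime to $6$.

Call a prime bad if it divides two of the $e_k$. There are finitely many bad primes. Let
$\ell$ be one of them, and take a sequence of operations $T_k(t)$ that makes all $e_k$ nonzero
modulo $\ell$. We perform them in turn. Each time we choose $t$, within its class modulo
$\ell$, divisible by all primes other than $\ell$ that divide the current value of
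$6\prod_{i\ne k}e_i$. The minors remain prime to $6$, no new bad prime appears, and at the end
$\ell$ is not bad. \qed
\end{proof}

\subsection{Row operations}

\begin{definition}[of a sweep]
A \emph{sweep} of $C$ is a sequence of rows
$x_i\in c_{n+1-i}+\Z c_1+\dots+\Z c_{n-i}$, $i=1,\dots,n$. Its \emph{array} is
$$
h(i,k)=[c_1,\dots,c_k,x_i,\dots,x_1],\qquad i,k\ge0,\quad i+k\le n.
$$
Its \emph{result} is the matrix $C'$ with rows $c'_i=(-1)^{i-1}x_i$.
\end{definition}

Thus $h(0,k)=e_k$ and $h(i,n-i)=1$. The result has the form $C'=JL_1C$ with $L_1\in\cL$,
and its leading principal minors are the numbers $h(i,0)$.

\begin{lemma}[Congruences for a sweep]
For $0<k<n$ and every integer row $x$,
\begin{equation}\label{base}
f_k\,[c_1,\dots,c_k,x]\equiv e_{k+1}\,[c_1,\dots,c_{k-1},x]\md{e_k}.
\end{equation}
In particular, $f_kh(1,k)\equiv e_{k+1}h(1,k-1)\md{e_k}$. For $i,k\ge1$ and $i+k<n$, the
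number $h(i,k)$ divides
\begin{equation}\label{hex}
h(i-1,k)\,h(i,k+1)\,h(i+1,k-1)+h(i-1,k+1)\,h(i,k-1)\,h(i+1,k).
\end{equation}
If $h'$ is the array of a sweep of $C'$, then for $0<k<n$
\begin{equation}\label{glue}
h(k,1)\,h'(1,k-1)+h(k-1,1)\,h'(1,k)\equiv0\md{h(k,0)}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{plu}, for any integer rows $w$ and $x$ the minor $e_k$ divides
$$
[c_1,\dots,c_{k-1},w]\,[c_1,\dots,c_k,x]-[c_1,\dots,c_{k-1},x]\,[c_1,\dots,c_k,w].
$$
For $w=c_{k+1}$ this is \eqref{base}. Applied to $C'$ with $w=c_1$ it gives \eqref{glue},
since $[c'_1,\dots,c'_k,c_1]=(-1)^kh(k,1)$.

Put $\eta_k=[c_1,\dots,c_k,x_{i+1},x_{i-1},\dots,x_1]$. Relation \eqref{plu} for the rows
$c_k,x_{i+1},x_i$ reads
\begin{equation}\label{eta}
h(i-1,k)\,h(i+1,k-1)=\eta_{k-1}h(i,k)-\eta_kh(i,k-1).
\end{equation}
We substitute it, for $k$ and for $k+1$, into \eqref{hex}. The terms with $\eta_k$ cancel, and
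the other two terms are multiples of $h(i,k)$. \qed
\end{proof}

\begin{lemma}[Realization of an array]\label{real}
Let $H$ be an integer array with $H(0,k)=e_k$ and $H(i,n-i)=1$. Suppose that for each position
$(i,k)$ with $i\ge0$, $k\ge1$, $i+k<n$ there is a congruence
$$
\gamma X+\delta Y\equiv0\md{H(i,k)},\qquad \gcd(\gamma,H(i,k))=1,
$$
which holds for $(X,Y)=(H(i+1,k-1),H(i+1,k))$, and also holds for
$(X,Y)=(h(i+1,k-1),h(i+1,k))$ whenever the array $h$ of a sweep agrees with $H$ in the rows
$0,\dots,i$. Then $H$ is the array of a sweep of $C$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_i$ be already found. We write $x_{i+1}=c_{n-i}+\sum_{k<n-i}\xi_kc_k$ and
choose the $\xi_k$ for $k=n-i-1,\dots,1$. Adding $1$ to $\xi_k$ adds $H(i,k)$ to $h(i+1,k-1)$
and does not change $h(i+1,k')$ for $k'\ge k$. If $h(i+1,k)=H(i+1,k)$, the congruence gives
$h(i+1,k-1)\equiv H(i+1,k-1)\md{H(i,k)}$. So a suitable $\xi_k$ makes these two numbers
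equal. \qed
\end{proof}

There is nothing to check at the positions where $H(i,k)=\pm1$.

\section{Triangular Decomposition from a Point on a Conic}

\subsection{Matrix of order four}

\begin{theorem}[Two sweeps]\label{four}
Let $C\in\SL_4(\Z)$ be separated, and let integers $u,v,K$ satisfy
\begin{equation}\label{con4}
\begin{gathered}
e_2e_3u^2+e_1v^2+1=Kuv,\\
e_2u\equiv f_1\md{e_1},\quad f_2v\equiv1\md{e_2},\quad f_3v\equiv e_2\md{e_3}.
\end{gathered}
\end{equation}
Then $JL_2JL_1C\in\cL\cU$ for some $L_1,L_2\in\cL$.
\end{theorem}

\begin{proof}
Put $s_1=v+e_2u$ and $s_2=v+e_3u$. The equation gives $v\mid 1+s_1s_2$ and
$u\mid1+e_1s_1s_2$. We choose $r$ with $vr=1+s_1s_2$ and put
$$
g=ur+s_1s_2,\qquad w_1=r+(e_2-1)s_2,\qquad w_2=r+(e_3-1)s_1.
$$
Then
$$
g+1=r(u+v),\qquad u\mid e_1g+1,\qquad e_2g+1=s_1w_1,\qquad e_3g+1=s_2w_2.
$$
Let $a=e_2w_2+e_3s_1$, $y=w_1w_2+e_3g$ and $y'=ur+g$. We consider two arrays, with rows
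$i=0,\dots,4$:
$$
H=\begin{array}{ccccc}
1&e_1&e_2&e_3&1\\ u&1&a&1\\ g&y&1\\ w_2&1\\ 1
\end{array}
\qquad\qquad
H'=\begin{array}{ccccc}
1&u&g&w_2&1\\ 1&y'&1&1\\ 1&\ 2u+v\ &1\\ 1&1\\ 1
\end{array}
$$
The conditions \eqref{base} for $H$ are $f_1\equiv e_2u\md{e_1}$,
$f_2a\equiv e_3\md{e_2}$ and $f_3\equiv a\md{e_3}$. They follow from \eqref{con4}, since
$a\equiv e_3v\md{e_2}$, $av\equiv e_2\md{e_3}$, and $v$ is invertible modulo $e_3$.

The conditions \eqref{hex} at the entries $a$, $y$, $y'$ and $2u+v$ follow from the identities
\begin{align*}
e_2y+e_3&=aw_1, & w_2+ag&=ys_1,\\
u+g(2u+v)&=y'(u+v), & y'+1&=(2u+v)r.
\end{align*}
The conditions \eqref{glue} are $u\mid 1+e_1y'$, $g\mid yy'+1$ and $w_2\mid 1+y$.
The first follows from $u\mid e_1g+1$. The second holds because
$yy'\equiv-w_1w_2s_1s_2\equiv-1\md g$. The third holds because $1+y=w_2(w_1+s_2)$.

The coefficient $\gamma$ in \eqref{base} is $e_{k+1}$, which is prime to $e_k$. At the
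entries $a,y,u,g,w_2,y',2u+v$ the coefficients are $e_2,1,1,y,1,u,y'$ respectively. The relations
above and $\gcd(e_2,e_3)=1$ show that each is prime to its modulus. By Lemma \ref{real}, $H$ is the
array of a sweep of $C$, and $H'$ is the array of a sweep of its result. All leading principal
minors of the second result equal $1$. \qed
\end{proof}

\subsection{Matrix of order six}

\begin{theorem}[One sweep]\label{six}
Let $C\in\SL_6(\Z)$ be separated, and let integers $u,v,K$ satisfy
\begin{equation}\label{con6}
\begin{gathered}
e_1e_3e_4u^2+e_2e_3e_5v^2+1=Kuv,\\
e_2v\equiv f_1\md{e_1},\quad f_2u\equiv1\md{e_2},\quad f_3u\equiv e_2e_4v\md{e_3},\\
v\equiv f_4\md{e_4},\quad f_5u\equiv e_4\md{e_5}.
\end{gathered}
\end{equation}
Then $JL_1C\in\cL\cU$ for some $L_1\in\cL$.
\end{theorem}

\begin{proof}
{\it Construction of the array.} Put
$$
s_1=e_2v+e_1e_3u,\quad s_2=v+e_4u,\quad r_1=u+e_3s_2,\quad r_2=u+e_5s_1.
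$$
We have $s_1s_2\equiv e_1e_3e_4u^2\equiv-1\md v$ and
$r_1r_2\equiv e_2e_3e_5v^2\equiv-1\md u$. So there are integers $r_3,s_3$ with
$vr_3=1+s_1s_2$ and $us_3=1+r_1r_2$. Let
$$
(a_1,a_2,a_3)=(e_1,e_4,1),\quad(b_1,b_2,b_3)=(e_2,e_5,1),\quad(d_1,d_2,d_3)=(e_3,e_5,1).
$$
In this part of the proof $\{i,j,k\}=\{1,2,3\}$. There are integers $\bar r_i,\bar s_i$ with
\begin{equation}\label{bar}
r_i\bar r_i=1+d_is_js_k,\qquad s_i\bar s_i=b_i+a_id_ir_jr_k,\qquad e_5\mid\bar s_2 .
\end{equation}
Indeed, we take $\bar r_1=s_3-r_2$, $\bar r_2=s_3-r_1$, $\bar r_3=v$ and $\bar s_3=u$.
The numbers $\bar s_1$ and $\bar s_2$ exist because
\begin{align*}
e_2+e_1e_3r_2r_3&\equiv e_2+e_1e_3ur_3\equiv e_2(1-vr_3)\equiv0\md{s_1},\\
1+e_4r_1r_3&\equiv1+e_4ur_3\equiv1-vr_3\equiv0\md{s_2}.
\end{align*}
Now we put
$$
z=r_1r_2r_3+s_1s_2s_3,\qquad p_i=s_i\bar r_i+d_ir_jr_k,\qquad q_i=a_i\bar r_i+\bar s_i,
$$
$$
H=\begin{array}{ccccccc}
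1&e_1&e_2&e_3&e_4&e_5&1\\
1&q_1&p_1&1&q_2&1\\
1&1&z&p_2&1\\
1&p_3&1&1\\
1&q_3&1\\
1&1\\
1
\end{array}
$$
It is enough to show that $H$ is the array of a sweep. From \eqref{bar} we obtain
\begin{equation}\label{rel}
\begin{gathered}
p_ir_i=s_i+d_iz,\qquad q_is_i=a_ip_i+b_i,\\
p_is_js_k=z\bar r_i-r_jr_k,\qquad q_2r_2\equiv e_4\md{e_5}.
\end{gathered}
\end{equation}

{\it Conditions \eqref{hex}.} For $H$ they are
$$
q_i\mid a_ip_i+b_i,\quad p_1\mid e_2+e_3q_1z,\quad p_2\mid1+q_2z,\quad p_3\mid1+q_3z,\quad
z\mid1+p_1p_2p_3 .
$$
The first is contained in \eqref{rel}. The next three follow from
$b_i+d_iq_iz=p_i(q_ir_i-a_i)$. For $i=2$ we divide this equality by $e_5$, which is possible by
the last relation in \eqref{rel}.

For the last condition let $\mathfrak a$ be the ideal of all $x\in\Z$ with
$z\mid x(1+p_1p_2p_3)$. Modulo $z$ we have
$r_jr_k(1+p_1p_2p_3)\equiv r_jr_k+p_is_js_k\equiv0$ and $s_js_k\equiv p_jp_kr_jr_k$.
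So $\mathfrak a$ contains all $r_jr_k$ and all $s_js_k$. By \eqref{bar} each $r_i$ is
invertible modulo $\mathfrak a$. Since $r_1r_2\in\mathfrak a$, we get $\mathfrak a=\Z$.

At the entries $q_2,z,p_2,p_3,q_3$ the coefficients $\gamma$ are $e_4,p_1p_2,1,1,p_3$. These
divisibilities and $\gcd(e_4,e_5)=1$ show that each is prime to its modulus. The entries $p_1$
and $q_1$ are treated separately below.

{\it Conditions \eqref{base}.} The relations \eqref{rel} give
\begin{gather*}
e_2vq_1\equiv e_2\md{e_1},\quad e_3uq_1\equiv p_1\md{e_2},\quad up_1\equiv e_2v\md{e_3},\\
vq_2\equiv e_5\md{e_4},\quad uq_2\equiv e_4\md{e_5}.
\end{gather*}
The equation of the conic shows that $u$ is invertible modulo $e_2e_3e_5$. Hence \eqref{con6}
implies
$$
f_1q_1\equiv e_2,\quad f_2p_1\equiv e_3q_1,\quad f_3\equiv e_4p_1,\quad
f_4q_2\equiv e_5,\quad f_5\equiv q_2
$$
modulo $e_1,\dots,e_5$ respectively, as required.

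{\it The entries $p_1$ and $q_1$.} They may have a common factor with $e_2$, so we use other
congruences at their positions. Consider a sweep whose array agrees with $H$ in the rows $0$
and $1$, and let $\eta_k=[c_1,\dots,c_k,x_2]$. By \eqref{eta},
$$
e_1h(2,0)=\eta_0q_1-\eta_1,\quad e_2h(2,1)=\eta_1p_1-\eta_2q_1,\quad
e_3h(2,2)=\eta_2-\eta_3p_1 .
$$
By \eqref{base} and \eqref{con6} we have $\eta_2\equiv e_3u\eta_1\md{e_2}$, so
$\mu=(e_1\eta_2-s_1\eta_1)/e_2$ is an integer. We multiply the middle equality by $s_1$ and by
$e_1$, use $q_1s_1=e_1p_1+e_2$, and divide by $e_2$. This gives
$s_1h(2,1)=-\eta_2-p_1\mu$ and $e_1h(2,1)=-\eta_1-q_1\mu$. Therefore
$$
s_1h(2,1)+e_3h(2,2)\equiv0\md{p_1},\qquad e_1h(2,0)-e_1h(2,1)\equiv0\md{q_1}.
$$
The array $H$ satisfies both congruences, because $s_1+e_3z=p_1r_1$ and $H(2,0)=H(2,1)$.
A prime dividing both $s_1$ and $p_1$, or both $e_1$ and $q_1$, would divide
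$e_2=q_1s_1-e_1p_1$. This is impossible, since $e_1$ and $s_1\equiv e_1e_3u$ are invertible
modulo $e_2$. So Lemma \ref{real} applies. \qed
\end{proof}

\section{Integer Points on the Conic}

\subsection{Balancing the minors}

Let $n\in\{4,6\}$, let $C$ be separated, and suppose that not all $e_k$ equal $\pm1$. We write
the equation in \eqref{con4} or \eqref{con6} as $Eu^2+Fv^2+1=Kuv$. We fix an index $j$ with
$|e_j|>1$. If $n=6$ and $|e_3|>1$, we take $j=3$.

An index $k\ne j$ with $|e_k|>1$ is called \emph{opposite} if $e_k$ divides one of the
coefficients $E,F$ and $e_j$ divides the other. For such $k$, the congruence modulo $e_k$ in
\eqref{con4} or \eqref{con6} prescribes the residue $W_k$ of $Eu^2+Fv^2$ modulo $e_k$.
All the possibilities are listed in the table.
$$
\begin{array}{c|ccc|cccc}
&\multicolumn{3}{c|}{n=4}&\multicolumn{4}{c}{n=6}\\
k&1&2&3&1&2&4&5\\ \hline
j&2,3&1&1&\ 2,3,5\ &\ 1,3,4\ &\ 2,3,5\ &\ 1,3,4\ \\[2pt]
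W_k&\ \dfrac{e_3f_1^2}{e_2}\ &\ \dfrac{e_1}{f_2^2}\ &\ \dfrac{e_1e_2^2}{f_3^2}\ &
\dfrac{e_3e_5f_1^2}{e_2}&\dfrac{e_1e_3e_4}{f_2^2}&e_2e_3e_5f_4^2&\dfrac{e_1e_3e_4^3}{f_5^2}
\end{array}
$$

\begin{lemma}[Balancing]\label{bal}
The coset $C\cL$ contains a separated matrix, with the same set of indices $k$ such that
$|e_k|>1$, for which $W_k\equiv-1\md{e_k}$ for every opposite $k$. The signs of the opposite
minors $e_k$ can be prescribed.
\end{lemma}

\begin{proof}
We treat the opposite indices one at a time. For the index $k$ we use only the operations $T_k$
and $T_j$, with parameters divisible by $N=6\prod_{i\ne j,k}e_i$. They change neither the other
minors $e_i$ nor the matrix $C$ modulo $N$. So the conditions already obtained are preserved.

The operation $T_k(t)$ replaces $m_j$ by $m_j+t\mu$, and $T_j(t)$ replaces $m_k$ by
$m_k+t\lambda$, for certain integers $\mu,\lambda$. Put $R=m_jm_k-\mu e_k$. The numbers
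$m_k$, $\mu$ and $R$ are not changed by $T_k$. If $k\ne j\pm1$, then $\mu=0$. If $k=j\pm1$,
then relation \eqref{plu} for the transposed matrix gives $R=\lambda e_j$. Since $m_jm_k\ne0$,
the equality $R=0$ implies $\mu\ne0$, $k=j\pm1$ and $\lambda=0$.

The minor $e_k$ is prime to $Nm_k$. By Dirichlet's theorem we can apply $T_k$ so that $e_k$ has
the prescribed sign and $|e_k|$ is a product of one or two distinct primes, each congruent to $2$
modulo $3$ and greater than $|Nm_k|$, $|\mu|$ and $|R|$. We use one prime or two according to
the residue of $|e_k|$ modulo $3$. Then every unit modulo $e_k$ is a cube.

If $R\ne0$, then $m_j$ is now invertible modulo $e_k$. The operation $T_j(t)$ can give $e_j$ any
residue modulo $e_k$, and it does not change $f_k$.

If $R=0$, then $e_k\mid m_j$, so $m_j+N\mu$ is invertible modulo $e_k$. We apply $T_k(N)$,
$T_j(t)$ and $T_k(-N)$. Since $\lambda=0$, they preserve $m_k$, and hence they restore $e_k$.
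They add $t(m_j+N\mu)$ to $e_j$, so $e_j$ can again get any residue modulo $e_k$. By \eqref{syl},
$f_k$ is congruent to a fixed unit times $e_j$.

In both cases the table shows that $W_k$ is congruent to a fixed unit times $e_j$, $e_j^{-1}$ or
$e_j^3$. So we can choose $t$ such that $e_j$ is prime to $e_k$, $W_k\equiv-1\md{e_k}$ and
$|e_j|>1$. \qed
\end{proof}

\subsection{Choice of a prime}

We use the following weak form of \cite[Lemma 1]{HB}. Let $16\mid V$ and
\begin{equation}\label{cV}
\gcd(c,V)=\gcd((c-1)/2,V)=1 .
\end{equation}
Then for large $x$ there are $\gg x/\log^2x$ primes $p\le x$ such that $p\equiv c\md V$ and all
prime factors of $(p-1)/2$ exceed $x^{1/5}$. The next lemma follows from it by the argument of
\cite{GM,HB}.

\begin{lemma}[A generator of the squares]\label{root}
Let $c,V$ be as above, let $G$ be a positive even integer, and let
$\lambda_1,\dots,\lambda_{17}$ be multiplicatively independent rational numbers. There are
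infinitely many primes $p\equiv c\md V$ such that one of the numbers $\lambda_i^G$ generates the
group of nonzero squares modulo $p$.
\end{lemma}

\begin{proof}
Suppose that five of the $\lambda_i$ generate a group of order at most $y$ modulo $p$. By the
pigeonhole principle, $p$ divides the numerator of a nonzero number $\prod\lambda_i^{n_i}-1$,
where the product is over these five indices and $|n_i|\le y^{1/5}$. There are $O(y)$ such
numerators, and each has $O(y^{1/5})$ prime factors. For $y=x^{4/5}$ this leaves only
$O(x^{24/25})$ possibilities for $p$.

Let $p$ be one of the primes given by \cite{HB} and not one of these exceptions. The number
$(p-1)/2$ has at most four prime factors $\ell$. For each of them the nonzero $\ell$th powers form
a group of order less than $x^{4/5}$, so at most four of the $\lambda_i$ are $\ell$th powers.
Hence some $\lambda_i$ is not an $\ell$th power for any of these $\ell$, and its order is divisible
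by $(p-1)/2$. For large $x$ the number $G$ is prime to $(p-1)/2$. \qed
\end{proof}

\subsection{Choice of the last minor}

\begin{theorem}[Points with prescribed residues]\label{point}
Let $\kappa\in\{0,1\}$, and let $\alpha,\beta$ be coprime odd integers. Let $M$ be a nonzero
multiple of $16\alpha\beta$, and let $e^\circ$ be prime to $M$. Let $\rho\ne0$ be a rational
number such that all prime factors of its numerator and denominator divide $M$. Let integers $a,b$
satisfy
$$
\gcd(a,\beta)=1,\qquad\beta e^\circ b^2\equiv-1\md\alpha .
$$
If $\kappa=0$, assume that $\alpha>0$ or $\alpha=-1$. If $\kappa=1$, assume that
$\alpha e^\circ a^2\equiv-1\md\beta$. Then there are integers $e\equiv e^\circ\md M$ and $u,v,K$
such that
\begin{gather*}
\alpha e^\kappa u^2+\beta ev^2+1=Kuv,\\
u\equiv a\md\beta,\qquad v\equiv b\md\alpha,\qquad u\equiv\rho v^\kappa\md e .
\end{gather*}
\end{theorem}

\begin{proof}
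Choose $d\equiv-e^\circ\md M$ with $\beta d>0$, and put $N=|Md|$. We shall take $e=dp$, where
$p\equiv-1\md N$ is a large prime. First we find points that satisfy everything except the last
congruence modulo $p$. Then we move one of them along its conic.

{\it 1. Initial points.} We choose pairs $(u_i,v_i)$, $i=1,\dots,17$, such that the $34$ numbers
$|u_i|,|v_i|$ are distinct primes greater than $N$.

We take $v_i\equiv b\md\alpha$. If $\kappa=0$, we also require that $-\alpha$ be a square modulo
$v_i$. This is trivial for $\alpha=-1$. For $\alpha>0$ the Legendre symbol
$\left(\frac{-\alpha}{\ell}\right)$ is an odd Dirichlet character of $\ell$ modulo $4\alpha$. So we
may fix a unit class of $v_i$ modulo $4\alpha$ and meet the requirement by the choice of the sign
of $v_i$.

Next we fix a unit class of $u_i$ modulo $Nv_i$ such that
$$
u_i\equiv a\md\beta,\qquad u_i\equiv\rho v_i^\kappa\md d,
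$$
and such that $\alpha u_i^2\equiv-1\md{v_i}$ if $\kappa=0$, and
$\alpha du_i^2\not\equiv-1\md{v_i}$ if $\kappa=1$. We take $u_i$ in this class with
$|u_i|>\beta dv_i^2+1$. Its sign $\varepsilon_i$ is still free. We impose on $p$ the conditions
\begin{equation}\label{pc}
p\equiv-1\md N,\quad \beta dp\,v_i^2\equiv-1\md{u_i},\quad
\alpha(dp)^\kappa u_i^2\equiv-1\md{v_i}.
\end{equation}
For $\kappa=0$ the third one holds already. None of them forces $p\equiv1$ modulo an odd prime.
So they define a class $c$ modulo $V=N\prod_i|u_i||v_i|^\kappa$ that satisfies \eqref{cV}.

{\it 2. Signs.} Let a prime $p$ satisfy \eqref{pc}. Since $p\equiv3\md4$, quadratic reciprocity
gives
$$
\left(\frac{u_i}p\right)=\varepsilon_i\left(\frac{-p}{|u_i|}\right)
=\varepsilon_i\left(\frac{\beta d}{|u_i|}\right).
$$
As $\beta d>0$, the last symbol is an even Dirichlet character of $|u_i|$ modulo $4\beta d$. So it
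depends only on the class of $u_i$ fixed above. The symbol
$\left(\frac{\rho v_i^\kappa}{p}\right)$ is determined by $p$ modulo $Nv_i^\kappa$, so it too depends
only on this class. We choose $\varepsilon_i$ so that
\begin{equation}\label{sq}
\rho v_i^\kappa/u_i\ \text{ is a square modulo every prime $p$ satisfying \eqref{pc}.}
\end{equation}

{\it 3. The prime.} Put $\lambda_i=-\alpha u_i^2$ if $\kappa=0$, and
$\lambda_i=\alpha u_i^2/(\beta v_i^2)$ if $\kappa=1$. These numbers are multiplicatively
independent, because the prime $|u_i|$ occurs only in $\lambda_i$. Let $G$ be the order of
$\SL_2(\Z/N\Z)$, which is even. By Lemma \ref{root} there are an arbitrarily large prime $p$
satisfying \eqref{pc} and an index $i$ such that $\lambda_i^{(1+\kappa)G}$ generates the nonzero
squares modulo $p$. We fix them and put
$$
e=dp,\qquad K=\frac{\alpha e^\kappa u_i^2+\beta ev_i^2+1}{u_iv_i}.
$$
Then $e\equiv e^\circ\md M$, and $K$ is an integer by \eqref{pc}. The hypotheses on $a$ and $b$
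give $\alpha\mid K$, and also $\beta\mid K$ if $\kappa=1$. Modulo $p$ the number $Ku_iv_i$ equals
$\alpha u_i^2+1$ or $1$, so $p\nmid K$ for large $p$.

{\it 4. An automorphism of the conic.} Let
$$
Q(u,v)=\alpha e^\kappa u^2-Kuv+\beta ev^2,\qquad B(x,w)=Q(x+w)-Q(x)-Q(w).
$$
The reflection $R_w(x)=x-B(x,w)Q(w)^{-1}w$ preserves $Q$. For $s=(u_i,v_i)$ we have $Q(s)=-1$, so
$R_s$ is integral. We need a second integral reflection $R_w$.

If $\kappa=0$, we take $w=(1,0)$. Then $Q(w)=\alpha$ divides $B((u,v),w)=2\alpha u-Kv$.
If $\kappa=1$, we take $w=(\beta v_i,\alpha u_i)$. Then $Q(w)=-\alpha\beta$ divides
$$
B((u,v),w)=(2\alpha\beta ev_i-K\alpha u_i)\,u+(2\alpha\beta eu_i-K\beta v_i)\,v .
$$
Thus $\Theta=R_sR_w$ belongs to $\SL_2(\Z)$ and preserves $Q$.

Modulo $p$ we have $Q=uu^*$, where $u^*=\alpha e^\kappa u-Kv$. In the coordinates $(u,u^*)$ the
reflection in a vector $(w_1,w^*)$ is
$$
(u,u^*)\mapsto(-u^*w_1/w^*,\ -uw^*/w_1).
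$$
Therefore $\Theta$ multiplies $u$ by $u_i^2Q(w)/(w_1^2Q(s))=\lambda_i$, and it multiplies $u^*$ by
$\lambda_i^{-1}$. If $\kappa=1$, then $u^*\equiv-Kv$. So in both cases $\Theta$ multiplies
$u/v^\kappa$ by $\lambda_i^{1+\kappa}$ modulo $p$.

{\it 5. Result.} Each point $(u,v)=\Theta^{Gm}s$, $m\in\Z$, satisfies $Q(u,v)=-1$ and is congruent
to $s$ modulo $N$. So it satisfies the required congruences modulo $\alpha$, $\beta$ and $d$. By
\eqref{sq} and the choice of $p$, for some $m$ it also satisfies $u\equiv\rho v^\kappa\md p$. \qed
\end{proof}

\section{Decomposition Algorithm}

\subsection{The order is four or six}

\noindent{\it Input:} $A\in\SL_n(\Z)$, $n\in\{4,6\}$.

\noindent{\it Output:} a decomposition of $A$ of the form $\cL\cU\cL\cU\cL$ if $n=4$, and of the form
$\cU\cL\cU\cL$ if $n=6$.
\smallskip

\noindent 1. Put $C=-A$ if $n=4$, and $C=J^{-1}A$ if $n=6$. Make $C$ separated by Lemma \ref{sep}.
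If all $e_k=\pm1$, take the arrays whose other entries all equal $1$ and go to step 5.

\noindent 2. Choose $j$ and apply Lemma \ref{bal}. If $e_j$ divides only one of the coefficients
$E,F$, choose the signs so that the other coefficient is positive or equals $-1$.

\noindent 3. Find $t$ such that after the operation $T_j(t)$ the matrix is separated and the system
\eqref{con4} or \eqref{con6} has a solution $u,v,K$. Perform this operation.

\noindent 4. Compute the arrays of Theorem \ref{four} or Theorem \ref{six}.

\noindent 5. Compute the sweeps by Lemma \ref{real}. This gives $L_1$, and also $L_2$ if $n=4$.
Write the result of the last sweep as $LU$ with $L\in\cL$, $U\in\cU$.

\noindent 6. {\it Result.} If $L_0\in\cL$ is the product of all the column operations, then
\begin{align*}
A&=L_1^{-1}\cdot JL_2^{-1}J^{-1}\cdot L\cdot U\cdot L_0^{-1}&&(n=4),\\
A&=JL_1^{-1}J^{-1}\cdot L\cdot U\cdot L_0^{-1}&&(n=6).
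\end{align*}

\begin{proof}
We only have to show that the numbers in step 3 exist; they can then be found by search.
Exchanging $(E,u)$ with $(F,v)$ if necessary, we have $E=\alpha e_j^\kappa$ and $F=\beta e_j$.
Here $\kappa=1$ if $n=6$ and $j=3$, and $\kappa=0$ otherwise. The numbers $\alpha$ and $\beta$
are products of the other minors, and they are coprime by the choice of $j$.

Put $e^\circ=e_j$ and $M=16\alpha\beta m_j$. Then $M$ is nonzero and prime to $e^\circ$.
The operation $T_j(t)$ can replace $e_j$ by any $e\equiv e^\circ\md M$. The matrix remains
separated, and the congruences modulo $e_k$ for $k\ne j$ remain the same. Together they have the
form $u\equiv a\md\beta$, $v\equiv b\md\alpha$, with invertible residues $a$ and $b$. In the
congruence modulo $e$ we substitute $f_j\equiv-e_{j-1}e_{j+1}/m_j$. It takes the form
$u\equiv\rho v^\kappa$, where $\pm\rho$ is a product of integer powers of $m_j$ and of the $e_k$ with
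$k\ne j$. So $\rho$ does not depend on $t$.

The conditions $W_k\equiv-1$ say that $\beta e^\circ b^2\equiv-1\md\alpha$ and, if $\kappa=1$, that
$\alpha e^\circ a^2\equiv-1\md\beta$. The condition on the sign of $\alpha$ was arranged in step 2.
Hence Theorem \ref{point} applies. \qed
\end{proof}

Using conjugation by $J$ for $n=4$, we obtain
$$
\SL_4(\Z)=\cU\cL\cU\cL\cU,\qquad\SL_6(\Z)=\cU\cL\cU\cL .
$$

\subsection{The order is five or greater than six}

Here we use a standard reduction of the order (compare \cite{DV,VSS}).

\begin{lemma}[Recursive step]
Let $n\ge3$ and $t\ge4$. If $\SL_{n-1}(\Z)$ is the alternating product $\cU\cL\cU\cdots$ of length
$t$, then so is $\SL_n(\Z)$.
\end{lemma}

\begin{proof}
Let $A\in\SL_n(\Z)$, and let $g_1,\dots,g_n$ be its columns with the first entries deleted. They
generate $\Z^{n-1}$, so the subgroup $\Gamma$ generated by $g_2,\dots,g_n$ has cyclic quotient.
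Since $n-1\ge2$, the Smith form shows that $\Gamma$ contains the first vector of some basis of
$\Z^{n-1}$. Hence $g_1+\Gamma$ contains a vector whose first coordinate in this basis is $1$. This
vector is primitive.

Let $\mathcal R\subset\cU$ and $\mathcal C\subset\cL$ consist of the matrices that differ from $I$
only in the first row and only in the first column, respectively. By the previous paragraph,
$\mathcal RA\,\mathcal C$ contains a matrix whose upper left entry is $1$. So
$A\in\mathcal R\,\mathcal C\,\diag(1,S)\,\mathcal R\,\mathcal C$ with $S\in\SL_{n-1}(\Z)$.
Write $\diag(1,S)=S_1\cdots S_t$ according to the hypothesis. All $S_i$ normalize $\mathcal R$ and
$\mathcal C$, so
$A\in(\mathcal RS_1)(\mathcal CS_2)(\mathcal RS_3)(\mathcal CS_4)S_5\cdots S_t$. \qed
\end{proof}

\subsection{The order is three}

Let $A\in\SL_3(\Z)$, and let $J,\cL,\cU$ refer to order three. The matrix
$\left(\begin{smallmatrix}0&-J\\A&0\end{smallmatrix}\right)$ belongs to $\SL_6(\Z)$. By Section 5.1
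there are $U_1,U_2\in\cU$ and $L_1,L_2\in\cL$ such that all leading principal minors of some product
$$
\begin{pmatrix}U_1&*\\0&U_2\end{pmatrix}
\begin{pmatrix}0&-J\\A&0\end{pmatrix}
\begin{pmatrix}L_1&0\\ *&L_2\end{pmatrix}=
\begin{pmatrix}P&-U_1JL_2\\U_2AL_1&0\end{pmatrix}
$$
equal $1$. Then $P$ and its Schur complement $P'=U_2AL_1P^{-1}U_1JL_2$ belong to $\cL\cU$. Hence
$$
A=U_2^{-1}P'L_2^{-1}J^{-1}U_1^{-1}PL_1^{-1}
\in\cU\cL\cU\cL\,J^{-1}\,\cU\cL\cU\cL=\cU\cL\cU\cL\cU\cL\cU\,J^{-1}.
$$
Since $AJ$ is an arbitrary element of $\SL_3(\Z)$, seven unitriangular factors suffice.

\subsection{The determinant is arbitrary}

By the Euclidean algorithm, every integer matrix of order $n$ is a product $VT$, where
$V\in\SL_n(\Z)$ and $T$ is an integer matrix that is upper or lower triangular, as we wish. We
decompose $V$ and include $T$ in its last factor. This proves all the upper bounds of
Theorem \ref{main}.

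\section{Matrices with No Shorter Decomposition}

All the matrices below have determinant one, and we allow arbitrary triangular integer factors. So
the bounds apply to both statements of Theorem \ref{main}. The factors are invertible over $\Z$.
Merging neighbours and appending identity matrices, we may assume that upper and lower factors
alternate.

Call a matrix in $\GL_2(\Z)$ \emph{reducible} if it has the eigenvalue $1$ or $-1$. Triangular
matrices are reducible, and so are the inverses and transposes of reducible matrices. If
$P,W\in\GL_2(\Z)$ and $W-P$ has rank at most one, then $P^{-1}W$ is reducible.

\begin{lemma}[A long matrix of order two]\label{long}
For every $c$ there is a matrix $S\in\SL_2(\Z)$ that is not a product of $c$ reducible matrices.
\end{lemma}

\begin{proof}
The group $\GL_2(\Z)$ has a nonabelian free subgroup of finite index. So its second real cohomology
vanishes, while its second bounded cohomology is infinite-dimensional \cite{EF}. Hence it has a
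nonzero homogeneous quasimorphism. This is a real function $\varphi$ such that
$\varphi(gh)-\varphi(g)-\varphi(h)$ is bounded and $\varphi(g^k)=k\varphi(g)$ for $k\in\Z$.
It is constant on conjugacy classes and unbounded on $\SL_2(\Z)$.

The square of a reducible matrix is conjugate to a unitriangular matrix, and therefore to its own
inverse. So $\varphi$ vanishes on reducible matrices, and it is bounded on products of $c$ of them.
\qed
\end{proof}

In particular, $t_2=\infty$. We now fix $S$ as in Lemma \ref{long} for $c=9$.

\subsection{The order is three: five factors do not suffice}

Suppose that $\diag(S,1)$ is a product of five triangular matrices. After transposition, if
necessary, it equals $U_1L_1U_2L_2U_3$ with upper $U_i$ and lower $L_i$. Denote by $\widehat X$ the
leading $2\times2$ block of $X$. We compare these blocks in the equality
$U_1^{-1}\diag(S,1)U_3^{-1}=L_1U_2L_2$, and find that
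$$
\widehat U_1^{-1}S\,\widehat U_3^{-1}-\widehat L_1\widehat U_2\widehat L_2
$$
has rank at most one. So $S$ is a product of six reducible matrices, which is a contradiction.

\subsection{The order is four or five: four factors do not suffice}

We use blocks of sizes $2$, $n-4$, $2$ and put
$$
A=\begin{pmatrix}0&0&I_2\\0&I_{n-4}&0\\S&0&0\end{pmatrix}.
$$
Suppose that $A$ is a product of four triangular matrices. Passing to the inverse transposes of $A$
and $S$, if necessary, we have $UAL=L'U'$ with upper $U,U'$ and lower $L,L'$. The four corner blocks
of this matrix are
$$
\begin{pmatrix}P&U_{11}L_{33}\\U_{33}SL_{11}&0\end{pmatrix},\qquad P=L'_{11}U'_{11}.
$$
We compute the last $2\times2$ block $W$ of the Schur complement of $P$ in two ways:
$$
W=-U_{33}SL_{11}P^{-1}U_{11}L_{33}=L'_{33}U'_{33}+L'_{32}U'_{23}.
$$
The last summand has rank at most $n-4\le1$. So $W$ is a product of three reducible matrices and
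$S$ is a product of nine, which is a contradiction.

\subsection{The order is at least six: three factors do not suffice}

Let $A=\diag\left(\left(\begin{smallmatrix}2&5\\5&13\end{smallmatrix}\right),I_{n-2}\right)$.
This matrix is symmetric, so a decomposition into three factors would give $UA=L'U'$ with upper
$U,U'$ and lower $L'$. The upper left entry of $L'U'$ is $\pm1$, while that of $UA$ is congruent to
$\pm2$ modulo $5$. This completes the proof of Theorem \ref{main}.

\section{Example of a Decomposition over $\Z$}

We illustrate steps 4--6 on a small matrix for which a point on the conic is easy to see. Let
$$
C=-A=\begin{bmatrix}5&2&0&0\\2&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},
\qquad e_1=5,\quad e_2=e_3=1,\quad f_1=2 .
$$
The system \eqref{con4} is $u^2+5v^2+1=Kuv$, $u\equiv2\md5$. It has the solution $u=2$, $v=1$,
$K=5$. Then $s_1=s_2=3$, $r=w_1=w_2=10$, $g=29$, and the arrays are
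$$
H=\begin{array}{ccccc}1&5&1&1&1\\2&1&13&1\\29&\ 129\ &1\\10&1\\1\end{array}
\qquad\qquad
H'=\begin{array}{ccccc}1&2&29&\ 10\ &1\\1&\ 49\ &1&1\\1&5&1\\1&1\\1\end{array}
$$
Lemma \ref{real} gives
$$
L_1=\begin{bmatrix}1&0&0&0\\3&1&0&0\\29&10&1&0\\0&1&13&1\end{bmatrix},\qquad
L_2=\begin{bmatrix}1&0&0&0\\83&1&0&0\\1813&22&1&0\\140&3&13&1\end{bmatrix},
$$
$$
JL_2JL_1C=LU=
\begin{bmatrix}1&0&0&0\\-13&1&0&0\\1&-10&1&0\\-2&49&-5&1\end{bmatrix}
\begin{bmatrix}1&25&1817&140\\0&1&74&7\\0&0&1&13\\0&0&0&1\end{bmatrix}.
$$
Here $L_0=I$, so $A=L_1^{-1}\cdot JL_2^{-1}J^{-1}\cdot L\cdot U$.

\section{Conclusion}

For $n\ge2$, all integer matrices of order $n$ are products of four triangular integer matrices if
and only if $n\ge6$. For the orders four and five the exact number of factors is five.

We have not decided between six and seven factors for the order three. If the answer is seven, then
$t_n=3+\lceil4/(n-2)\rceil$ for all $n\ge3$. We also do not know whether the shortest decompositions
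can have entries of polynomial length, as the decomposition with fractions in \cite{MS} does.

\end{document}
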